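# Bounding the Power of Polynomial Thresholds in Learning from Label Proportions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labels are often released only as totals over small groups of examples, called bags. Fitting a halfspace to such totals is NP-hard even when some halfspace explains them perfectly. We study whether a learner can escape this hardness by fitting a polynomial threshold function instead, a question left open by Guruswami and Saket. We show that it cannot, even with an arbitrary Boolean combination of constantly many thresholds of constant degree. On bags of size two, it is NP-hard to match more than a $4/9+\delta$ fraction of the totals. The bound drops to $\sqrt5-2+\delta$ for bags of size three and to $\delta$ for every larger size. We also give algorithms for bags of size two. One attains $4/9-\delta$, so this threshold is exact, and another attains $3/7$ with a single cubic threshold. The best previous guarantee was $2/5$.

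## 1 Introduction

Privacy rules and labeling costs often leave a learner with aggregate outcomes only. For example, a patient registry might publish the covariates of each small group of patients together with the number who responded to a drug. Suppose that response is determined exactly by a linear rule. With individual outcomes, linear programming would find a consistent rule. With totals over pairs, it is NP-hard to find a linear rule that reproduces even half of the totals (Saket, 2022). An analyst would naturally try a richer model, such as a support vector machine with a polynomial kernel. How much can this help?

In learning from label proportions (LLP), a hypothesis *satisfies* a bag if it predicts the right number of positive labels. We are promised that a halfspace satisfies every bag, and we want a polynomial threshold function (PTF) that satisfies as many as possible. Guruswami and Saket (2023) proved $(1/2+\delta)$-hardness for the Boolean counterpart, learning an OR by a DNF of constant width from bags of size at most two. They pointed out that no inapproximability was known for learning halfspaces by PTFs. The obstacle is that a polynomial may be able to tell which constraints of a reduction produced a point, and then apply a different linear rule for each choice of constraints.

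We obtain three results. First, we resolve this question with a hardness factor of $4/9$ on bags of size two. It holds for any Boolean function of constantly many PTFs of constant degree. Second, the same reduction gives $\sqrt5-2$ for bags of size three and rules out every constant fraction for larger bags. Finally, we give an algorithm showing that $4/9$ is optimal for this class of hypotheses, and a single cubic PTF that comes within $1/63$ of it.

**Additional related work:** Saket (2021) gave a semidefinite programming algorithm that satisfies $2/5$ of the bags of size at most two, and $1/2$ when each bag has one label of each sign. Saket (2022) obtained $1/12$ for size at most three. He also proved hardness factors of $4/9$ for size two and $1/q$ for size $q$. Those factors hold for functions of constantly many halfspaces and do not cover even one quadratic threshold. Brahmbhatt et al. (2023) give efficient learners for random bags of Gaussian examples, whereas our bags are arbitrary.

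Hardness against PTFs is known for learning *noisy* halfspaces, in degree two (Diakonikolas et al., 2011) and in every constant degree (Bhattacharyya et al., 2018). There the intended halfspace may err on some examples, while here it must satisfy every bag.

We borrow several techniques. Linear constraints are enforced by folding, as in Guruswami et al. (2012). Signed combinations of local assignments appear in Dinur et al. (2003). Summing independent pseudorandom vectors to handle polynomials follows Bogdanov and Viola (2010). Guruswami and Saket (2023) also choose a size parameter of their reduction at random.

## 2 Problem Setup

An instance is a list of bags. A bag of size $q$ consists of points $x_1,\dots,x_q\in\mathbb Q^d$ and a count $t$. A hypothesis $h:\mathbb R^d\to\{\pm1\}$ satisfies it if $h(x_i)=+1$ for exactly $t$ indices $i$. The instance is *realizable* if some halfspace satisfies every bag.

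We write $\mathcal H(D,\ell)$ for the hypotheses
$$h(x)=\Psi\big(\operatorname{sign}P_1(x),\dots,\operatorname{sign}P_\ell(x)\big),$$
where $\Psi$ is arbitrary and the $P_i$ are real polynomials of degree at most $D$. Their coefficients are unrestricted. Degree-$D$ PTFs are the case $\ell=1$. We treat $D$, $\ell$, $q$ and $\delta\in(0,1)$ as constants.

Our reduction starts from a theorem of Håstad (2001). Given a CNF formula with three distinct variables per clause, it is NP-hard to tell whether it is satisfiable or no assignment satisfies more than $9/10$ of its clauses. We call formulas of the second kind *far from satisfiable*. The seven satisfying assignments of a clause are indexed by $\sigma\in[7]$.

## 3 Methodology

### 3.1 Inapproximability bounds

We state the results and the construction here. All proofs are in the Appendix.

**Theorem 1.** *Fix $D,\ell,\delta$. In each row of the table, it is NP-hard to distinguish realizable instances from instances in which no $h\in\mathcal H(D,\ell)$ satisfies more than an $s+\delta$ fraction of the bags.*

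| Bags | $s$ | Published factor, for $D=1$ only |
|---|---|---|
| size 2 | $4/9$ | $4/9$ |
| size 2, all with count 1 | $1/2$ | $1/2$ |
| size 3 | $\sqrt5-2\approx0.236$ | $1/3$ |
| any fixed size $q\ge4$ | $0$ | $1/q$ |

A learner's output can be evaluated on the bags. Hence no polynomial-time learner with output in $\mathcal H(D,\ell)$ exceeds these fractions on all realizable instances unless $\mathrm P=\mathrm{NP}$ (or $\mathrm{RP}=\mathrm{NP}$, if it is randomized). In the realizable instances we construct, the points of each bag are distinct. The halfspace has weights in $\{0,1\}$ and an inverse-polynomial margin.

All four rows come from one principle: we can force the hypothesis to label prescribed groups of points by nearly independent tosses of a single coin. A *template* is a partition $G_1,\dots,G_r$ of $[q]$ together with a count $t$ such that $1\le|G_j|\le t\le q$ for all $j$. For a fixed distribution over templates with rational probabilities, define
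$$F(p)=\Pr\Big[\sum_{j}|G_j|B_j=t\Big],$$
where the template is random and the $B_j$ are independent Bernoulli$(p)$ variables.

**Theorem 2.** *For every such distribution, the conclusion of Theorem 1 holds with $s=\max_{p\in[0,1]}F(p)$, for bags of size $q$ whose counts are those of the templates.*

### 3.2 Reduction

We first encode the formula by vectors. If the formula is satisfiable, one linear functional selects a single assignment in every clause. If it is far from satisfiable, every functional often spreads its weight over two or more.

**Lemma 1.** *From a formula we can compute, in polynomial time, vectors $e_0,e_{C,\sigma}\in\mathbb Q^n$ of norm at most 1 with $\sum_\sigma e_{C,\sigma}=e_0$ for every clause $C$, such that:*

1. *If the formula is satisfiable, there are $w_0\in\{0,1\}^n$ and indices $\sigma_C$ with $w_0\cdot e_{C,\sigma}=\mathbf 1\{\sigma=\sigma_C\}$.*
2. *If it is far from satisfiable, then for every linear functional $w$, at least a tenth of the clauses have two indices $\sigma$ with $|w(e_{C,\sigma})|\ge|w(e_0)|/12$.*

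Set $\eta=\delta/(12q\ell)$ and choose positive integer constants in the following order:

- $M\ge2q^2/\delta$ and $K\ge2(D+1)/\eta$;
- $u$ with $(1-M^{-D})^u\le\eta$, and $H=Du$;
- $b$ with $\Pr[\mathrm{Bin}(b,1/10)<H]\le\eta/(D(H+1)^D)$;
- $L=KDb$, $R=7^L$ and $\Gamma\ge RD/\eta$.

The dimension is $d=n^L$. We put $\varepsilon=\varepsilon_0d^{-2D}$ and $\theta=\varepsilon/(3db\Gamma)$, where $\varepsilon_0>0$ is a small rational constant fixed in Section 5.5.

Divide the positions $1,\dots,L$ into $K$ consecutive blocks, each made of $D$ sub-blocks of length $b$. A *level-$k$ atom* is a subset of $[7]^L$ obtained by fixing the first $k$ blocks. Let $A_k$ be the space of real functions on $[7]^L$ that are constant on level-$k$ atoms, so that $A_0\subset\dots\subset A_K$. Given clauses $C_1,\dots,C_L$, we map functions to points by
$$\iota(\phi)=\sum_{\boldsymbol\sigma\in[7]^L}\phi(\boldsymbol\sigma)\;e_{C_1,\sigma_1}\otimes\cdots\otimes e_{C_L,\sigma_L}\in\mathbb R^d .$$
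If $\phi$ does not depend on position $i$, then $\iota(\phi)$ does not depend on $C_i$, because that factor sums to $e_0$.

For each template and each $j$, fix a pattern $\tau^j\in\{\pm1\}^q$ that has exactly $t$ plus signs and is positive on $G_j$. We also fix a 4-wise independent unbiased distribution on $\{\pm1\}^d$ that is uniform on an explicit list of $\mathrm{poly}(d)$ vectors (Alon et al., 1986).

> **Algorithm 1: Sampling a bag**
>
> 1. Draw $\zeta_1,\dots,\zeta_b$ independently from the 4-wise independent distribution, and $\alpha_1,\dots,\alpha_b$ independently and uniformly from $[\Gamma]$. Set $\xi=\theta\sum_i\alpha_i\zeta_i$.
> 2. Draw clauses $C_1,\dots,C_L$ and a level $k\in[K]$, uniformly and independently.
> 3. Give each level-$k$ atom an independent uniform color $\chi\in[M]$ and weight $\omega\in[\Gamma]$. For $c\in[M]$, set $a_c=\omega\,\mathbf 1\{\chi=c\}/(2\Gamma)\in A_k$ and $z_c=\xi+\iota(a_c)$.
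> 4. Draw a template and uniformly random distinct colors $c_1,\dots,c_r$.
> 5. For $i\in[q]$, let $y_i\in A_k$ equal $\frac{q+i}{2q}\tau^j_i$ on atoms of color $c_j$, and $\frac{q+i}{2q}\tau^1_i$ on atoms whose color was not drawn.
> 6. Output the count $t$ and the points $x_i=z_{c_j}+\varepsilon\,\iota(y_i)$ for $j\in[r]$ and $i\in G_j$.

Steps 1 and 2 make constantly many uniform choices from lists of polynomial size. The remaining choices have constant size and fixed rational probabilities. Listing all outcomes with the appropriate multiplicities therefore gives a deterministic polynomial-time reduction.

### 3.3 Stability of polynomial thresholds

Each point is a center $z_c$ plus a small perturbation. If the formula is satisfiable, the intended halfspace passes very close to all but one of the centers, and so it reads the perturbations. If the formula is far from satisfiable, no low-degree polynomial can read them.

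**Theorem 3.** *Suppose the formula is far from satisfiable. Fix a polynomial $P$ of degree at most $D$ and a color $c$. With probability at least $1-6\eta$ over Steps 1–3,*
$$\operatorname{sign}P\big(z_c+\varepsilon\,\iota(y)\big)=\operatorname{sign}P(z_c)\quad\text{for all }y\in A_k\text{ with }\|y\|_\infty\le1 .$$

The proof tracks the size of $P$ at each level,
$$N_k=\max\big\{|P(\xi+\iota(\phi))|:\ \phi\in A_k,\ \|\phi\|_\infty\le1\big\}.$$
The perturbation changes $P$ by $O(\varepsilon N_k)$. The clauses of block $k$ spread whatever $P$ sees at level $k-1$ over many atoms, which gives $|P(z_c)|=\Omega(N_{k-1})$. To read the perturbation, $P$ must therefore grow by a factor of about $1/\varepsilon$ between these two levels. A polynomial tailored to one level may do so. However, the translation $\xi$ caps the total growth at $\varepsilon^{-D-1}$, so it can do so at only $O(D)$ of the $K$ levels.

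### 3.4 Algorithms for bags of size two

Write $\tilde x=(x,1)$, and call a bag *pure* if its count is zero or equals its size. Following Saket (2021), we compute two objects from a realizable instance:

- a vector $v$ such that $\operatorname{sign}(v\cdot\tilde x)$ is nonzero at every point and satisfies all pure bags;
- a matrix $\Sigma\succeq0$ with $\tilde x^\top\Sigma\tilde x>0$ at every point, such that $\tilde x^\top\Sigma\tilde z$ is positive for pure bags $\{x,z\}$ and negative for the others.

His algorithm uses either $v$ or a Gaussian hyperplane with covariance $\Sigma$. We combine the two within one hypothesis.

**Theorem 4.** *For realizable instances with bags of size at most two, there are randomized polynomial-time algorithms that output:*

1. *for any fixed $m$, a hypothesis in $\mathcal H(1,m+1)$ satisfying at least a $\frac49(1-2^{-m})$ fraction of the bags in expectation;*
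2. *a single PTF of degree at most three satisfying at least a $\frac37$ fraction in expectation.*

As usual, we assume exact Gaussian samples. Finite precision costs an arbitrarily small constant.

## 4 Discussion

Polynomial thresholds do not remove the hardness of learning halfspaces from label proportions. For Boolean combinations of constantly many constant-degree PTFs, our results determine the approximation threshold in three of the four cases of Theorem 1. It is $4/9$ for bags of size two, $1/2$ when all such bags have count one, and zero for every size from four on.

Some finer questions remain. For a single PTF on bags of size two, we place the threshold in $[3/7,4/9]$ without determining it. We do not claim that $\sqrt5-2$ is optimal for size three. Our bounds also require $D$ and $\ell$ to be constant. Some restriction is necessary, since a lookup table satisfying all bags of size two can be found by solving linear equations modulo two.

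## 5 Appendix

### 5.1 Clause Vectors (Lemma 1)

Index the coordinates of $\mathbb R^n$ by $0$, the variables $X$ of the formula, and the pairs $(C,\sigma)$. Let $W$ be the subspace defined by the marginal constraints
$$\sum_\sigma w_{C,\sigma}=w_{(0)},\qquad\sum_{\sigma:\,\sigma(X)=1}w_{C,\sigma}=w_X\quad(X\in C),$$
where $w_{(0)}$ is the coordinate indexed by $0$. Let $e_0,e_X,e_{C,\sigma}$ be the orthogonal projections of the standard basis vectors onto $W$. They are rational, computable in polynomial time, and of norm at most 1. They obey the same linear relations, since the projection annihilates each constraint vector.

A satisfying assignment gives a 0/1 vector $w_0\in W$ whose coordinate $0$ is 1 and whose coordinate $(C,\sigma)$ indicates the assignment's restriction to $C$. Since $w_0\in W$, this coordinate equals $w_0\cdot e_{C,\sigma}$. This proves part 1.

Part 2 is trivial if $w(e_0)=0$, so scale $w$ to have $w(e_0)=1$. Set $X$ to true exactly when $w(e_X)\ge1/2$. Suppose a clause $C$ has at most one index with $|w(e_{C,\sigma})|\ge1/12$. Then for some $\sigma$, the other six values have total absolute value below $1/2$. For $X\in C$, this gives $w(e_X)<1/2$ if $\sigma(X)=0$, and $1-w(e_X)<1/2$ if $\sigma(X)=1$. Our assignment thus agrees with $\sigma$ and satisfies $C$. At most $9/10$ of the clauses can be of this kind. ∎

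### 5.2 Small Values on a Grid

We use a quantitative form of the Schwartz–Zippel lemma.

**Lemma 2.** *Let $Q$ be a polynomial in at most $R$ variables, of degree at most $D$, with a coefficient of absolute value at least $\mu$. If the variables are independent and uniform on $[\Gamma]$, then $|Q|\ge(2\Gamma)^{-2DR}\mu$ with probability at least $1-\eta$.*

*Proof.* Suppose a univariate $Q$ has $|Q|<(2\Gamma)^{-2D}\mu$ at $D+1$ points of $[\Gamma]$. The Lagrange basis polynomials for these points have coefficients of size at most $(\Gamma+1)^D$. Every coefficient of $Q$ is then smaller than $(D+1)(\Gamma+1)^D(2\Gamma)^{-2D}\mu\le\mu$, a contradiction.

In general, substitute one variable at a time. Apply the univariate bound to the coefficient of a suitable monomial in the remaining variables. Except with probability $D/\Gamma$, the largest coefficient shrinks by a factor of at most $(2\Gamma)^{2D}$. The total failure probability is at most $RD/\Gamma\le\eta$. ∎

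In the next three subsections, $P$ is a nonzero polynomial of degree at most $D$. The positive constants $\kappa_1,\kappa_2$ do not depend on $P$, the formula or $\varepsilon_0$.

### 5.3 Growth Between Levels

**Lemma 3.** *If $\varepsilon_0$ is small enough, then with probability at least $1-3\eta$ we have $N_0>0$ and $N_k\le\varepsilon^{-1/2}N_{k-1}$.*

*Proof.* Scale $P$ so that its largest coefficient has absolute value 1, and let $j$ be the degree of the corresponding monomial. Let $T$ be the symmetric $j$-linear form of the degree-$j$ part of $P$. Then $j!\,|T|\ge1$ at some tuple of standard basis vectors.

We replace these arguments one by one while reading $\zeta_1,\zeta_2,\dots$ in order. A vector $\zeta_i$ is accepted as the next argument if it reduces $|T|$ by a factor of at most two. As a function of that argument, $T$ is a linear form $x\mapsto f\cdot x$, and $\|f\|_2$ is at least the current value of $|T|$. By 4-wise independence, $\mathbb E(f\cdot\zeta_i)^2=\|f\|_2^2$ and $\mathbb E(f\cdot\zeta_i)^4\le3\|f\|_2^4$. The Paley–Zygmund inequality shows that $\zeta_i$ is accepted with conditional probability at least $3/16>1/10$. Since $H\ge D$, all $j$ arguments are replaced except with probability $\eta$.

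In that case, view $P(\xi)$ as a polynomial in $\alpha_1,\dots,\alpha_b$. The product of the $\alpha_i$ with accepted indices has coefficient $\theta^jj!\,T$, evaluated at the accepted vectors. This has absolute value at least $(\theta/2)^D$. By Lemma 2, except with a further probability $\eta$,
$$N_0\ge|P(\xi)|\ge\kappa_1(\varepsilon/d)^D .$$

On the other hand, $P$ has at most $(2d)^D$ monomials. If $\|\phi\|_\infty\le1$, every coordinate of $\xi+\iota(\phi)$ has absolute value at most $R+1$. Hence $N_K\le(2d(R+1))^D$. For $\varepsilon_0\le\kappa_1(2R+2)^{-D}$ we obtain
$$N_K/N_0\le\kappa_1^{-1}(2R+2)^Dd^{2D}\varepsilon^{-D}\le\varepsilon^{-D-1}.$$

Since $N_0\le\dots\le N_K$, at most $2(D+1)$ consecutive ratios exceed $\varepsilon^{-1/2}$. The level $k$ is independent of this sequence, so it selects such a ratio with probability at most $2(D+1)/K\le\eta$. ∎

### 5.4 Size at a Center

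**Lemma 4.** *If the formula is far from satisfiable, then for each color $c$ we have $|P(z_c)|\ge\kappa_2N_{k-1}$ with probability at least $1-3\eta$.*

*Proof.* Condition on $k$, on $\xi$ and on the clauses of the first $k-1$ blocks. These determine $N_{k-1}$. Write $P(\xi+x)=\sum_{j=0}^DT_j(x,\dots,x)$ with $T_j$ symmetric and $j$-linear. For subsets $E_i\subseteq[7]^L$, abbreviate
$$T_j[E_1,\dots,E_j]=T_j\big(\iota(\mathbf 1_{E_1}),\dots,\iota(\mathbf 1_{E_j})\big).$$
Expanding a maximizer for $N_{k-1}$ in atoms gives some $j$ and level-$(k-1)$ atoms $\lambda_1,\dots,\lambda_j$ with
$$|T_j[\lambda_1,\dots,\lambda_j]|\ge\mu:=\frac{N_{k-1}}{(D+1)R^D}.$$
Call a tuple of level-$k$ atoms $(\nu_1,\dots,\nu_j)$ *heavy* if
$$|T_j[\nu_1,\dots,\nu_j]|\ge\mu':=(12^bR)^{-D}\mu .$$
We show that, except with probability $2\eta$, some heavy tuple has all its atoms colored $c$. If $j=0$, the empty tuple qualifies, so assume $j\ge1$.

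**Splitting one argument:** A *cell* is a subset of $[7]^L$ obtained by fixing some positions. Fix $i\le j$ and condition on all clauses before the $i$th sub-block of block $k$. Let $E_1,\dots,E_j$ be cells that fix only positions before this sub-block. We claim that, except with probability $\Pr[\mathrm{Bin}(b,1/10)<H]$, there are $H+1$ distinct strings in $[7]^b$ with the following property. Restricting $E_i$ to carry the string on the sub-block reduces $|T_j[E_1,\dots,E_j]|$ by a factor of at most $12^b$.

Reveal the clauses of the sub-block in order. At each position, the current cell in argument $i$ has seven children, whose values under $T_j$ sum to its own. Follow a child of largest absolute value, which loses a factor of at most 7. We call this the main path.

Before a position is fixed, the image of the current cell is a pure tensor with factor $e_0$ at that position. Letting this factor vary defines a linear functional on $\mathbb R^n$ that depends only on earlier clauses. By Lemma 1, with conditional probability at least $1/10$, a child off the main path keeps at least $1/12$ of the current absolute value. When this happens, extend that child to the end of the sub-block by following largest children.

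The number of such positions stochastically dominates $\mathrm{Bin}(b,1/10)$. The resulting strings leave the main path at different positions, so they are distinct from it and from each other. This proves the claim.

**Splitting all arguments:** Apply the claim to the first argument of $(\lambda_1,\dots,\lambda_j)$, using the first sub-block. For each of the $H+1$ results, apply it to the second argument using the second sub-block, and continue in this way. There are at most $D(H+1)^D$ applications, so all succeed except with probability $\eta$.

We obtain an $(H+1)$-ary tree of depth $j$. Each leaf is a tuple of cells with $|T_j[E_1,\dots,E_j]|\ge12^{-bD}\mu$. Each $E_i$ is a union of at most $R$ level-$k$ atoms. By multilinearity, there is a heavy tuple with $\nu_i\subseteq E_i$ for all $i$.

Now take any collection of at most $H$ level-$k$ atoms. At depth $i$ of the tree, choose a string that none of them carries on sub-block $i$. The leaf we reach yields a heavy tuple that avoids the whole collection. Since $H=Du$, we can greedily find $u$ heavy tuples, no two of which share an atom. Each is colored entirely $c$ with probability at least $M^{-D}$, independently of the others. So one of them is, except with probability $(1-M^{-D})^u\le\eta$.

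**Choosing the weights:** Given the clauses and colors, $P(z_c)$ is a polynomial in the weights $\omega$. For a heavy tuple of color $c$, the coefficient of $\prod_i\omega(\nu_i)$ is a positive integer multiple of $(2\Gamma)^{-j}T_j[\nu_1,\dots,\nu_j]$. Its absolute value is at least $(2\Gamma)^{-D}\mu'$, which is a constant multiple of $N_{k-1}$. Lemma 2 completes the proof. ∎

### 5.5 Stability (Theorem 3)

The zero polynomial has constant sign, so let $P\ne0$. Fix $\varepsilon_0$ small enough for Lemma 3 and such that $2D^2\sqrt{\varepsilon_0}<\kappa_2$ and $\varepsilon_0<1/(4\Gamma)$. The conclusions of Lemmas 3 and 4 hold together with probability at least $1-6\eta$.

Take $y\in A_k$ with $\|y\|_\infty\le1$. Since $\|a_c\|_\infty\le1/2$, the polynomial $\gamma\mapsto P(z_c+\gamma\,\iota(y))$ is bounded by $N_k$ on $[-1/2,1/2]$. By Markov's inequality for polynomials, its derivative there is bounded by $2D^2N_k$. Using $N_{k-1}\ge N_0>0$, we get
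$$|P(z_c+\varepsilon\iota(y))-P(z_c)|\le2D^2\varepsilon N_k\le2D^2\sqrt\varepsilon\,N_{k-1}<\kappa_2N_{k-1}\le|P(z_c)| .$$
The two signs therefore agree. ∎

### 5.6 Completeness and Soundness (Theorems 2 and 1)

**Completeness:** Suppose the formula is satisfiable, and let $w^*=w_0^{\otimes L}\in\{0,1\}^d$. Then $w^*\cdot\iota(\phi)=\phi(\boldsymbol\sigma^*)$, where $\boldsymbol\sigma^*=(\sigma_{C_1},\dots,\sigma_{C_L})$. For $i\in G_j$,
$$w^*\cdot x_i=w^*\cdot\xi+a_{c_j}(\boldsymbol\sigma^*)+\varepsilon y_i(\boldsymbol\sigma^*).$$
The first term has absolute value at most $\varepsilon/3$, and the last has absolute value at least $\varepsilon/2$. The middle term vanishes unless $\boldsymbol\sigma^*$ has color $c_j$. In that case it is positive, and so is the last term, because $\tau^j$ is positive on $G_j$.

Hence $w^*\cdot x_i$ has the sign of $y_i(\boldsymbol\sigma^*)$. These signs form one of the patterns $\tau^{j}$, so the bag is satisfied. The margin is inverse polynomial, since $|w^*\cdot x_i|\ge\varepsilon/6$, $\|w^*\|_2\le\sqrt d$ and $\|x_i\|_2\le R+1$.

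The values $w^*\cdot x_i$ within a bag are also distinct. The numbers $|y_i(\boldsymbol\sigma^*)|$ are distinct, and two middle terms are either equal or at least $1/(2\Gamma)>2\varepsilon$ apart.

**Soundness:** Suppose the formula is far from satisfiable, and fix $h\in\mathcal H(D,\ell)$. Step 4 is independent of Steps 1–3. Apply Theorem 3 to the $\ell$ polynomials of $h$ and the at most $q$ drawn colors. Except with probability $6q\ell\eta=\delta/2$, we have $h(x_i)=h(z_{c_j})$ for all $j$ and all $i\in G_j$. It remains to bound the probability that
$$\sum_j|G_j|\,\mathbf 1\{h(z_{c_j})=+1\}=t .$$

Condition on Steps 1–3, and let $p$ be the fraction of colors with $h(z_c)=+1$. If the $c_j$ were drawn with replacement, this event would have probability $F(p)$. Drawing without replacement changes the probability by at most the chance of a repeated color, as in Diaconis and Freedman (1980). That chance is at most $q^2/M\le\delta/2$. So $h$ satisfies at most a $\max_pF(p)+\delta$ fraction of the bags. This proves Theorem 2.

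**The four cases of Theorem 1:**

- *Size 2.* Use singleton groups, with $t=2$ with probability $1/3$ and $t=1$ otherwise. Then $F(p)=\frac13p^2+\frac43p(1-p)=\frac49-(p-\frac23)^2$.
- *Size 2, count 1.* Singleton groups give $F(p)=2p(1-p)\le1/2$.
- *Size 3.* With probability $\beta$, use three singletons and $t=3$. Otherwise use groups of sizes 2 and 1 with $t=2$. Then $F(p)=\beta p^3+(1-\beta)p(1-p)$. Put $p_0=(\sqrt5-1)/2$ and $\beta=(2p_0-1)/(2-p_0)$. Using $p_0^2=1-p_0$, we find
$$F(p)=p_0^3+(p-p_0)^2(\beta p-p_0).$$
Since $\beta<p_0$, this is at most $p_0^3=\sqrt5-2$ on $[0,1]$. Replacing $\beta$ by a nearby rational changes $F$ arbitrarily little.
- *Size $q\ge4$.* Use groups of sizes $2$ and $q-2$ with $t=q-1$. No union of groups has size $q-1$, so $F\equiv0$. ∎

### 5.7 Analysis of the Algorithms (Theorem 4)

**Computing $v$ and $\Sigma$:** The labels in pure bags are known, so linear programming finds a vector with the right strict signs on them. A small shift of its last coordinate makes it nonzero at every point.

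By standard linear programming bounds, some satisfying halfspace $w$ of polynomial bit length has $|w\cdot\tilde x|\ge2$ at every point. Consider the matrices $\Sigma\succeq0$ of norm at most $2^{\mathrm{poly}}$ that meet the required sign conditions with absolute values at least 1. They form a convex set containing a ball of radius $2^{-\mathrm{poly}}$ around $ww^\top+2^{-\mathrm{poly}}I$. The ellipsoid method finds one.

Angles below are measured in the inner product given by $\Sigma$. A vector $g\sim N(0,\Sigma)$ separates two points at angle $\psi$ with probability $\psi/\pi$.

**Part 1:** Draw independent $g_1,\dots,g_m\sim N(0,\Sigma)$, and partition space by the signs of $v\cdot\tilde x,g_1\cdot\tilde x,\dots,g_m\cdot\tilde x$. Independently on each part, predict $\operatorname{sign}(v\cdot\tilde x)$ with probability $2/3$ and its opposite otherwise.

A pure bag is satisfied with probability at least $4/9$. The two points of any other bag are at angle at least $\pi/2$, so they lie in different parts with probability at least $1-2^{-m}$. Their predictions then differ with probability $4/9$ if $v$ gives them the same sign, and $5/9$ otherwise.

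**Part 2:** Draw independent $g,g'\sim N(0,\Sigma)$. Output
$$h_1(x)=\operatorname{sign}(g\cdot\tilde x)\quad\text{with probability }3/7,$$
$$h_3(x)=\operatorname{sign}\big[(v\cdot\tilde x)(g\cdot\tilde x)((g-g')\cdot\tilde x)\big]\quad\text{with probability }4/7 .$$

The sign of the product of the last two factors is $S(Z)=\operatorname{sign}(Z_1(Z_1-Z_2))$, where $Z$ is the standard Gaussian pair obtained by normalizing $(g\cdot\tilde x,g'\cdot\tilde x)$. The function $S$ is even and equals $+1$ with probability $3/4$. For two points at angle $\psi$, its Hermite expansion gives
$$\mathbb E[S(Z)S(Z')]=\tfrac14+\sum_{i\ge1}\gamma_i\cos^{2i}\psi,\qquad\gamma_i\ge0,\quad\sum_i\gamma_i=\tfrac34 .$$
The disagreement probability $\Delta(\psi)=\Pr[S(Z)\ne S(Z')]$ therefore satisfies
$$\tfrac38\sin^2\psi\le\Delta(\psi)\le\tfrac38,\qquad\Delta(\pi-\psi)=\Delta(\psi).$$

We claim that $\Delta(\psi)\ge3\psi/(4\pi)$ on $[0,\pi/2]$. On $[\pi/4,\pi/2]$, concavity gives $\sin^2\psi\ge2\psi/\pi$, and the claim follows. For $0<\psi<\pi/4$, choose an integer $J$ with $J\psi\in[\pi/4,\pi/2]$. We use the rotation argument of Kindler and O'Donnell (2012). With $Z''$ an independent copy of $Z$, a union bound along $Z\cos(i\psi)+Z''\sin(i\psi)$ for $i=0,\dots,J$ gives $\Delta(J\psi)\le J\Delta(\psi)$. This proves the claim.

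It remains to check each kind of bag.

- A singleton is satisfied with probability at least $1/2$.
- A pure pair is satisfied by $h_1$ with probability at least $1/4$, and by $h_3$ with probability $\frac34-\frac12\Delta\ge\frac9{16}$. The total is at least $\frac37\cdot\frac14+\frac47\cdot\frac9{16}=\frac37$.
- Any other pair is at angle $\pi-\psi$ with $\psi\le\pi/2$. It is satisfied by $h_1$ with probability $1-\psi/\pi$. It is satisfied by $h_3$ with probability $\Delta(\psi)$ or $1-\Delta(\psi)$, and both are at least $3\psi/(4\pi)$. The total is at least $\frac37(1-\frac\psi\pi)+\frac47\cdot\frac{3\psi}{4\pi}=\frac37$. ∎
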